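# Hammerstein inclusions in nonreflexive Banach spaces: the critical exponent three

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $E$ be a real Banach space and let $F:E\to2^{E^*}$ be a bounded, everywhere defined mapping which is uniformly monotone of power $q\ge2$. We prove that at the critical power $q=3$ the space $E$ need not be reflexive. On a Pisier–Xu space we obtain such an $F$, single-valued and hemicontinuous, and a bounded linear monotone $K:E^*\to E$ for which neither $Fu=0$ nor $u+KFu=0$ has a solution. The power $3$ cannot be lowered. It follows that $0\in u+KFu$ is solvable in every real Banach space, for all bounded, everywhere defined maximal monotone $F$ and $K$ with $F$ uniformly monotone of power $q$, if and only if $q<3$. The main tool is an almost orthogonality estimate for reversible Markov chains acting on paths of different amplitudes.

Keywords: Hammerstein inclusion, uniformly monotone mapping, superreflexivity, Markov chain.

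2020 MSC: 47H05, 47H30, 46B10, 46B70.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. Given $F:E\to2^{E^*}$ and $K:E^*\to E$, we consider the Hammerstein inclusion
$$0\in u+KFu.\tag{1.1}$$
Its model is the integral equation $u(x)+\int k(x,y)f(y,u(y))\,dy=0$, in which $K$ is the linear integral operator and $F$ is the superposition operator.

A mapping is *bounded* if it takes bounded sets to bounded sets. For $q\ge2$, we call $F$ *$q$-uniformly monotone* if, for some $c>0$,
$$\langle x-y,\xi-\eta\rangle\ge c\|x-y\|^q\qquad(\xi\in Fx,\ \eta\in Fy).\tag{1.2}$$
The case $q=2$ is strong monotonicity. The basic existence result for such mappings is the Browder–Minty theorem.

**Theorem 1.1** ([4]). *If $E$ is reflexive, then every hemicontinuous, coercive, monotone mapping $E\to E^*$ is surjective.*

Iterative methods for (1.1) usually ask more of the space. Chidume and Bello [6] consider strongly monotone mappings in $L_p$. Chidume and Idu [7] work in uniformly convex and uniformly smooth spaces. Sene, Ndiaye and Djitte [16] assume moduli of convexity and smoothness of power type, and their argument relies on inequalities of the form (1.2) for the duality mapping and its inverse. This raises two questions. Does (1.2) already force the geometry which these methods assume? If it does not, does it at least give a solution to approximate?

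For gradients, the first question has a positive answer for every $q$, by a theorem of Borwein, Guirao, Hájek and Vanderwerff.

**Theorem 1.2** ([3]). *A Banach space carries a continuous uniformly convex function if and only if it has an equivalent uniformly convex norm.*

For mappings which are not gradients, Borchard and Wachsmuth proved the following.

**Theorem 1.3** ([2]). *A Banach space which carries a strongly monotone Lipschitz mapping into its dual is isomorphic to a Hilbert space.*

In the opposite direction, Gossez [8] showed that a coercive maximal monotone mapping on a nonreflexive space need not have dense range.

In this paper we answer both questions in the negative at $q=3$. We construct a nonreflexive space with a bounded, hemicontinuous, $3$-uniformly monotone mapping (Theorem 3.5). We then show that such a mapping can fail to be surjective, and that (1.1) can be unsolvable even with a bounded linear monotone $K$ (Theorem 3.6). The same follows for every $q>3$. To show that $3$ is the critical value, we also prove that a bounded mapping on the ball of a space which is not superreflexive has modulus of monotonicity $O(t^3)$ (Theorem 3.7).

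An element of our space is a sum of paths of different amplitudes. Each amplitude separately satisfies a cubic estimate. At the exponent $3$, however, these estimates have no decay to spare and cannot simply be added. The central step, Lemma 3.3, shows that components of very different amplitudes seldom produce oscillations of the same size at the same place.

## 2. Preliminaries

The letter $C$ denotes positive constants, which are absolute unless a dependence is indicated. We put $\mathbb D=\{2^n:n\in\mathbb Z\}$. Intervals are *nonoverlapping* if their interiors are disjoint. For a real function $x$ and $I=[s,t]$, we write $\Delta_Ix=x(t)-x(s)$. Total variation is denoted by $\operatorname{Var}$, and oscillation on $I$ by $\operatorname{osc}_I$.

Superreflexive spaces are reflexive, and everywhere defined hemicontinuous monotone mappings are maximal monotone. We also use the following known results.

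**Lemma 2.1** (James [9]; see also [12]). *If $E$ is not superreflexive, then for every $N$ there are $b_1,\dots,b_N\in B_E$ and $b_1^*,\dots,b_N^*\in B_{E^*}$ such that $\langle b_i,b_j^*\rangle=1/2$ for $j\le i$ and $\langle b_i,b_j^*\rangle=0$ for $j>i$.*

**Lemma 2.2** (see [12]). *Suppose that, for some $N$, no vectors $b_1,\dots,b_N\in B_E$ satisfy $\|\sum t_ib_i\|\ge\frac12\sum|t_i|$ for all real $t_i$. Then $E$ has type greater than $1$. In particular, there are numbers $\varepsilon_n\to0$ such that $\min_\pm\|\sum_{i\le n}\pm x_i\|\le n\varepsilon_n$ for all $x_1,\dots,x_n\in B_E$.*

**Lemma 2.3** (Rockafellar [14, 15]). *Let $E$ be reflexive. The sum of two maximal monotone mappings, one of which is everywhere defined, is maximal monotone. A maximal monotone mapping whose inverse is bounded is surjective.*

The next lemma is a form of the Rademacher–Menshov argument. For a finite set $\Gamma\subset\mathbb R$, let $S_\Gamma(x)$ be the maximum of $\sum_I|\Delta_Ix|^2$ over families of nonoverlapping intervals with endpoints in $\Gamma$.

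**Lemma 2.4.** *There is a finite sum $Q_\Gamma$ of squares of linear forms such that $S_\Gamma\le CQ_\Gamma$ and, whenever $|x|\le a$ and $R\ge1$,*
$$Q_\Gamma(x)\le C\big(R^{1/6}a\operatorname{Var}x+R^{-5/6}a^2\,\#\Gamma\big).$$

*Proof.* Write $\Gamma=\{t_0<t_1<\cdots\}$. Let $\mathcal I_l$ consist of the intervals $[t_{n2^l},t_{(n+1)2^l}]$, and set
$$Q_\Gamma(x)=\sum_{l\ge0}2^{l/6}\sum_{I\in\mathcal I_l}|\Delta_Ix|^2 .$$
An interval with endpoints in $\Gamma$ is a nonoverlapping union of such intervals, with at most two from each $\mathcal I_l$. The Cauchy–Schwarz inequality gives $S_\Gamma\le CQ_\Gamma$. The inner sum is at most $\min\{2a\operatorname{Var}x,\ 4a^22^{-l}\#\Gamma\}$. Use the first bound when $2^l\le R$ and the second otherwise. ∎

**Definition 2.5.** A *reversible chain* is a finite set $\Omega$ with weights $m_i>0$ and $w_{ij}=w_{ji}\ge0$. For a scalar or vector function $f=(f_i)_{i\in\Omega}$, put
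$$(Lf)_i=\frac1{m_i}\sum_jw_{ij}(f_i-f_j),\qquad G=(\mathrm{Id}+L)^{-1},$$
$$(\nabla f)_{ij}=f_i-f_j,\qquad \bar f_{ij}=f_i+f_j,$$
$$\mathcal M[f]=\sum_im_if_i,\qquad\mathcal E[\Phi]=\sum_{i,j}w_{ij}\Phi_{ij}.$$

The operator $L$ is self-adjoint with respect to $m$ and annihilates constants. By the maximum principle, $(G_{ik})$ is a stochastic matrix. Moreover, $\mathcal M[Gf]=\mathcal M[f]$.

**Lemma 2.6.** *Let $h\ge0$ and $\pi=Gh$.*

*(i) For every real function $v$ on $\Omega$, we have $\mathcal E[(\nabla Gv)^2\bar\pi]\le2\mathcal M[\pi v^2]$.*

*(ii) If $0\le r\le c$, $Lr\le c$ and $0<c'\le c$, then*
$$\mathcal E\big[(\nabla r)^2\,\mathbf 1_{\{r_i,r_j\le c'\}}\,\bar\pi\big]\le8cc'\mathcal M[h].$$

*Proof.* Let $\psi\ge0$ be convex and differentiable. Since $L\pi=h-\pi\ge-\pi$,
$$\begin{aligned}\sum_{i,j}w_{ij}\pi_i\big[\psi(r_j)-\psi(r_i)-\psi'(r_i)(r_j-r_i)\big]&=\mathcal M[\pi\psi'(r)Lr]-\mathcal M[\psi(r)L\pi]\\&\le\mathcal M\big[\pi\,(\psi'(r)Lr+\psi(r))\big].\end{aligned}$$
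For (i), take $\psi(s)=s^2$ and $r=Gv$. Then $\psi'(r)Lr+\psi(r)=2rv-r^2\le v^2$.

For (ii), take $\psi(s)=s^2$ for $s\le c'$ and $\psi(s)=2c's-c'^2$ for $s>c'$. Then $\psi'(r)Lr+\psi(r)\le4cc'$. The bracket on the left is nonnegative, and equals $(r_i-r_j)^2$ when $r_i,r_j\le c'$.

In both cases, the symmetry of $w$ completes the proof. ∎

## 3. Main results

We first describe the space. A real sequence $x=(x_n)_{n\ge1}$ is identified with its piecewise affine interpolant on $[1,\infty)$. Let $c_{00}$ be the span of the unit vectors $e_n$. For $x\in c_0$ and $a>0$, put
$$T_a(x)=\inf\{\operatorname{Var}y:\ y\in c_{00},\ \|x-y\|_\infty\le a\},$$
$$\|x\|^3=\int_0^\infty a\,T_a(x)\,da,\qquad V=\{x\in c_0:\|x\|<\infty\}.$$
Let $N_\delta(x)$ be the largest number of nonoverlapping intervals $I\subset[1,\infty)$ with $|\Delta_Ix|\ge\delta$.

**Lemma 3.1.**

*(i) $V$ is a nonreflexive Banach space with Schauder basis $(e_n)$. We have $\|x\|_\infty^3\le6\|x\|^3$ on $V$, and $\|x\|^3\le\frac12\|x\|_\infty^2\operatorname{Var}x$ on $c_{00}$.*

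*(ii) Every $x\in c_{00}$ is a finite sum $\sum_{a\in\mathbb D}x^a$, where $x^a\in c_{00}$, $\|x^a\|_\infty\le a$ and $\sum_aa^2\operatorname{Var}x^a\le C\|x\|^3$.*

*(iii) Every $x\in c_0$ satisfies $\|x\|^3\le C\sum_{\delta\in\mathbb D}\delta^3N_\delta(x)$.*

*Proof.* (i) The function $\|\cdot\|^3$ is convex, even and homogeneous of degree $3$. Also $T_a(x)\ge\|x\|_\infty-a$, while $T_a(x)\le\mathbf 1_{\{a<\|x\|_\infty\}}\operatorname{Var}x$ on $c_{00}$. Hence $\|\cdot\|$ is a norm with the stated bounds. Since $T_{a+s}(x)\le T_a(x')$ when $\|x-x'\|_\infty\le s$, the norm is lower semicontinuous on $c_0$. Thus $V$ is complete.

For $x\in V$ and $0<b<\|x\|_\infty$, choose $y\in c_{00}$ with $\|x-y\|_\infty\le b$ and $\operatorname{Var}y\le2T_b(x)$. Then $\|x-y\|^3\le3\int_0^baT_a(x)\,da$, so $c_{00}$ is dense. The projections onto the first $n$ coordinates do not increase $T_a$, so $(e_n)$ is a basis. The vectors $e_1+\dots+e_n$ are bounded and converge coordinatewise to a sequence outside $c_0$. Thus $V$ is not reflexive.

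(ii) Choose $y^a\in c_{00}$ with $\|x-y^a\|_\infty\le a/2$ and $\operatorname{Var}y^a\le2T_{a/2}(x)$. We may take $y^a=0$ for large $a$. Since $T_a(x)\to\operatorname{Var}x$ as $a\to0$, we may take $y^a=x$ for small $a$. Put $x^a=y^{a/2}-y^a$. Then $\operatorname{Var}x^a\le4T_{a/4}(x)$, and the assertion follows because $T_a(x)$ is nonincreasing in $a$.

(iii) Let $a<\|x\|_\infty$, and let $t_0$ be the last point at which $|x|=a$. As long as possible, let $t_{l+1}$ be the last point before $t_l$ at which $|x-x(t_l)|=a$. The process ends at some $t_n$, and $n+1\le N_{a/2}(x)$. Let $y$ equal $0$ after $t_0$, $x(t_l)$ on $(t_{l+1},t_l]$, and $x(t_n)$ on $[1,t_n]$. Restricting $y$ to the integers gives $T_a(x)\le aN_{a/2}(x)$. Now integrate. ∎

**Remark 3.2.** The space is not new. Up to an equivalent norm, it is the real interpolation space with parameters $(2/3,3)$ between the null sequences of bounded variation and $c_0$. Spaces of this kind were studied by Pisier and Xu [13]. We use only Lemma 3.1.

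### 3.1. A cubic inequality for reversible chains

Fix a reversible chain, numbers $0<b\le a$, and maps $g,h:\Omega\to c_{00}$ with $\|g_i\|_\infty\le a$ and $\|h_i\|_\infty\le b$. Put
$$z=\nabla Gg,\qquad\phi=Gh,\qquad\zeta=\nabla\phi,$$
$$\alpha=a^2\mathcal M[\operatorname{Var}g],\qquad\beta=b^2\mathcal M[\operatorname{Var}h].$$
For a pair $(i,j)$, call a compact interval $I$ *$\delta$-resonant* if
$$\min_I|z_{ij}|\ge\delta,\qquad\operatorname{osc}_Iz_{ij}\ge\delta,\qquad\max_I|\zeta_{ij}|\ge\delta .$$
This is possible only for $\delta\le2b$. Let $Z_\delta$, a function of $(i,j)$, be the largest number of nonoverlapping $\delta$-resonant intervals.

**Lemma 3.3.** *With this notation,*
$$\mathcal E\Big[\sum_{\delta\in\mathbb D}\delta^3Z_\delta\Big]\le C\,(b/a)^{1/8}(\alpha+\beta).$$

*Proof.* Put $\varepsilon=(b/a)^{1/8}$ and $\theta=\varepsilon^2/100$. All the paths vanish beyond some $T$, and we work on $[1,T]$. A prime denotes differentiation in $t$. Define
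$$\mu=G|g'|,\qquad\lambda=G(g')_+,\qquad\nu=G|h'|.$$
Then
$$0\le\lambda\le\mu,\qquad z'=\nabla(2\lambda-\mu),\qquad|z'|\le\bar\mu,\qquad|\zeta'|\le\bar\nu.\tag{3.1}$$

**Step 1: Four estimates.** For $\sigma\in\{+,-\}$, $\omega\in\{\mu,\lambda\}$ and an interval $U(t)$ containing $t$, define the envelope $\rho$ and the gap $r$ by
$$\rho_i(t)=\max_{s\in U(t)}\Big\{\sigma\phi_i(s)-\theta\Big|\int_s^t\omega_i\Big|\Big\},\qquad r_i(t)=\rho_i(t)-\sigma\phi_i(t).$$
The choices $U(t)=[1,t]$ and $U(t)=[t,T]$ give eight *one-sided* pairs $(\rho,r)$. The choice $U(t)=[1,T]$ with $\omega=\mu$ gives two *two-sided* pairs $(\rho^\sigma,r^\sigma)$. Each $r^\sigma$ is the maximum of the two corresponding one-sided gaps, and
$$|\rho_i^\sigma(t)-\rho_i^\sigma(s)|\le\theta\Big|\int_s^t\mu_i\Big|.\tag{3.2}$$

Fix $t$. Every gap satisfies $0\le r\le2b$ and has the form $r=\max_sGv^s$, where
$$v^s=\sigma(h(s)-h(t))-\theta\Big|\int_s^t\omega^0\Big|\le2b$$
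and $\omega^0$ is $|g'|$ or $(g')_+$. If $s$ attains the maximum at the state $i$, then
$$(Lr)_i\le(LGv^s)_i=v^s_i-r_i\le2b.$$
Thus Lemma 2.6(ii) applies to all the gaps, with $c=2b$. Put
$$H=|\zeta|+\max|\nabla r|,\qquad H_0=|\nabla r^+|\,\mathbf 1_{\{r_i^+,r_j^+\le2\varepsilon b\}},$$
the maximum being over the eight one-sided gaps. Then $|\nabla r|\le H$ and $|\nabla\rho|\le H$ for all ten pairs. Applying Lemma 2.6 for each $t$ and integrating, we get
$$\mathcal E\Big[\int z^2\bar\mu\Big]\le2\alpha,\qquad\mathcal E\Big[\int H^2\bar\mu\Big]\le C\varepsilon^{16}\alpha,\qquad\mathcal E\Big[\int H_0^2\bar\nu\Big]\le C\varepsilon\beta.\tag{3.3}$$

For $k\in\Omega$, let $\Gamma_k$ consist of the first times at which $\int_1^t|h_k'|$ reaches the positive multiples of $\varepsilon b/8$. Then $\#\Gamma_k\le8\operatorname{Var}h_k/(\varepsilon b)$, and $\Gamma_k$ meets every compact interval on which $h_k$ has oscillation at least $\varepsilon b/8$. Put
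$$S_{ij}=\sum_k(G_{ik}+G_{jk})\,S_{\Gamma_k}(z_{ij}).$$
Apply Lemma 2.6(i), with $\pi_i=G_{ik}$, to each square in $Q_{\Gamma_k}$. Lemma 2.4 with $R=(a/b)^3$ then gives
$$\begin{aligned}\mathcal E[S]&\le C\sum_{i,k}m_iG_{ik}\,Q_{\Gamma_k}(g_i)\\&\le C(ab)^{-1/2}(\alpha+\beta/\varepsilon)\le C\varepsilon^3b^{-1}(\alpha+\beta).\end{aligned}\tag{3.4}$$

**Step 2: Four alternatives.** Fix $(i,j)$ and a $\delta$-resonant interval $I$. Put
$$p=\lceil48/\varepsilon\rceil,\qquad\eta=\frac{\delta}{2p},\qquad\tau=\frac{\theta\eta}{100}.$$
We claim that at least one of the following holds:

(a) $\int_I\bar\mu>\delta/\varepsilon$;

(b) $\int_{I\cap\{H>\tau\}}\bar\mu\ge\eta/2$;

(c) $\int_{I\cap\{H_0\ge\delta/4\}}\bar\nu\ge\delta/2$;

(d) $\sum_k(G_{ik}+G_{jk})\,S_{\Gamma_k\cap I}(z)\ge\eta^2$.

Assume that (a) and (b) fail. Then
$$\theta\int_I\bar\mu\le\frac{\varepsilon\delta}{100},\qquad\tau\le\frac{\varepsilon\delta}{100},\qquad\delta\le2b.\tag{3.5}$$
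Call $t$ *good* if $H(t)\le\tau$.

The image of $I$ under $z$ contains $p$ closed intervals of length $\eta$ at mutual distances at least $\eta$. Choose compact intervals $J_1,\dots,J_p\subset I$ which $z$ maps onto them. The $J_l$ are disjoint. By (3.1) and the failure of (b), the values of $z$ at the good points of $J_l$ form a set of measure greater than $\eta/2$. Hence each $J_l$ contains three good points at which the values of $z$ differ pairwise by at least $\eta/8$.

We distinguish two cases according to the width $W=r^++r^-=\rho^++\rho^-$.

*Case 1: $W_i(t)\le\varepsilon b$ for some $t\in I$.* Let $t_0\in I$ be good. At $t_0$ we have $|\nabla W|\le2\tau$, $|\nabla\rho^+|\le\tau$ and $|\zeta|\le\tau$. By (3.2) and (3.5), throughout $I$,
$$\max\{W_i,W_j\}\le\varepsilon b+2\tau+2\theta\int_I\bar\mu\le2\varepsilon b,\qquad|\nabla\rho^+|\le\frac{\delta}{50}.$$
Therefore $H_0=|\nabla\rho^+-\zeta|\ge|\zeta|-\delta/50$ on $I$. The function $|\zeta|$ takes every value of $[\delta/2,\delta]$ on $I$. Since $|\zeta'|\le\bar\nu$, alternative (c) follows.

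*Case 2: $W_i>\varepsilon b$ on $I$.* We first show that, for each $l$,
$$\max\{\operatorname{osc}_{J_l}\phi_i,\ \operatorname{osc}_{J_l}\phi_j\}\ge\varepsilon b/4.\tag{3.6}$$
Let $t_1<t_2<t_3$ be the three good points of $J_l$. Some one-sided gap with $\omega=\mu$ satisfies $r_i(t_2)>\varepsilon b/2$. Suppose that it corresponds to $U(t)=[1,t]$. In the other case, use $[t_2,t_3]$ in place of $[t_1,t_2]$ below.

Keep the sign and the side of this gap. Since $\lambda\le\mu$, we have $r_i(t_2)>\varepsilon b/2$ for both choices of $\omega$. Since $t_2$ is good, we also have $r_j(t_2)>\varepsilon b/4$ for both choices.

If (3.6) fails, then none of the four maxima defining $\rho_i(t_2)$ and $\rho_j(t_2)$ is attained in $[t_1,t_2]$. Hence
$$\rho_k(t_2)=\rho_k(t_1)-\theta\int_{t_1}^{t_2}\omega_k\qquad(k=i,j;\ \omega=\mu,\lambda).$$
Both points are good, so $|\int_{t_1}^{t_2}\nabla\omega|\le2\tau/\theta$ for $\omega=\mu,\lambda$. By (3.1),
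$$|z(t_2)-z(t_1)|\le6\tau/\theta<\eta/8 .$$
This contradicts the choice of the points and proves (3.6).

Since $\phi=Gh$ and $\operatorname{osc}h_k\le2b$, inequality (3.6) shows that the states $k$ with $\operatorname{osc}_{J_l}h_k\ge\varepsilon b/8$ have total weight $\sum(G_{ik}+G_{jk})\ge\varepsilon/16$. For each of these states, $\Gamma_k$ meets $J_l$.

Let $n_k$ be the number of intervals $J_l$ which meet $\Gamma_k$. Choosing one point of $\Gamma_k$ in each of them gives $S_{\Gamma_k\cap I}(z)\ge(n_k-1)\eta^2$. Moreover,
$$\sum_k(G_{ik}+G_{jk})(n_k-1)\ge\frac{\varepsilon p}{16}-2\ge1.$$
Thus (d) holds, and the claim is proved.

**Step 3: Summation.** Up to absolute constants, $\eta$ equals $\varepsilon\delta$ and $\tau$ equals $\varepsilon^3\delta$. Adding (a)–(d) over a nonoverlapping family gives
$$\delta^3Z_\delta\le C\Big(\varepsilon\delta^2\int_{\{|z|\ge\delta\}}\bar\mu+\frac{\delta^2}{\varepsilon}\int_{\{H>\tau\}}\bar\mu+\delta^2\int_{\{H_0\ge\delta/4\}}\bar\nu+\frac{\delta}{\varepsilon^2}S\Big).$$
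Summing the geometric series over $\delta\in\mathbb D$, $\delta\le2b$, we obtain
$$\sum_\delta\delta^3Z_\delta\le C\Big(\varepsilon\int z^2\bar\mu+\varepsilon^{-7}\int H^2\bar\mu+\int H_0^2\bar\nu+\varepsilon^{-2}bS\Big).$$
Apply $\mathcal E$. By (3.3) and (3.4), the result is at most $C\varepsilon(\alpha+\beta)$. ∎

The next inequality is a weak form of Ball's linear Markov cotype [1].

**Theorem 3.4.** *For each $q\ge3$ there is a constant $C_q$ such that, for every reversible chain and every $g:\Omega\to V$,*
$$\mathcal E\big[\|\nabla Gg\|^q\big]\le C_q\,\mathcal M\big[\|g\|^q\big].\tag{3.7}$$

*Proof.* Let $q=3$. By density, we may assume that $g$ takes values in $c_{00}$. Write $g=\sum_ag^a$ as in Lemma 3.1(ii), and put
$$z^a=\nabla Gg^a,\qquad z=\sum_az^a,\qquad\alpha_a=a^2\mathcal M[\operatorname{Var}g^a].$$
Then $\sum_a\alpha_a\le C\mathcal M[\|g\|^3]$.

An interval with $|\Delta_Iz^a|\ge\delta$ contains a subinterval on which $|z^a|\ge\delta/4$ and over which $z^a$ changes by $\delta/4$. Hence
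$$N_\delta(z^a)\le\frac4\delta\int_{\{|z^a|\ge\delta/4\}}|(z^a)'|.$$
By (3.1) and the first inequality of (3.3),
$$\mathcal E\Big[\sum_\delta\delta^3N_\delta(z^a)\Big]\le C\alpha_a.\tag{3.8}$$

For $d\ge1$, let $\kappa_d$ be the largest element of $\mathbb D$ not exceeding $1/(128d^2)$. Let $Z^{a,b}_\delta$ be the count of Lemma 3.3 for the pair $g^a,g^b$. We claim that
$$N_\delta(z)\le\sum_aN_{\delta/8}(z^a)+\sum_{d\ge1}\sum_aZ^{a,\,2^{-d}a}_{\kappa_d\delta}.\tag{3.9}$$

Let $|\Delta_Iz|\ge\delta$. Since $\sum1/(2n^2)<1$, there is an $n$ such that $n$ of the components satisfy $|\Delta_Iz^a|\ge\delta/(2n^2)$. If $n\le2$, then $I$ is counted in the first sum.

If $n\ge3$, at least $\lceil n/2\rceil$ of these components have modulus at least $\delta/(4n^2)$ at the same endpoint of $I$. Let $a$ and $b=2^{-d}a$ be the largest and the smallest of their indices. Then $d\ge\lceil n/2\rceil-1\ge n/4$. So $|z^a|$ and $|z^b|$ are at least $2\kappa_d\delta$ at that endpoint. Move from it into $I$ until $z^a$ has changed by $\kappa_d\delta$. The resulting subinterval is $\kappa_d\delta$-resonant. This proves (3.9).

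Lemma 3.1(iii), (3.8), (3.9) and Lemma 3.3 now give
$$\mathcal E[\|z\|^3]\le C\sum_a\alpha_a+C\sum_{d\ge1}d^62^{-d/8}\sum_a(\alpha_a+\alpha_{2^{-d}a})\le C\mathcal M[\|g\|^3].$$

For $q>3$, we use the Marcinkiewicz argument. Since $\|\nabla Gg\|\le2\max_i\|g_i\|$, splitting $g$ at height $s/4$ gives
$$\mathcal E\big[\mathbf 1_{\{\|\nabla Gg\|>s\}}\big]\le Cs^{-3}\mathcal M\big[\|g\|^3\mathbf 1_{\{\|g\|>s/4\}}\big].$$
Multiply by $qs^{q-1}$ and integrate over $s>0$. ∎

### 3.2. Unsolvable Hammerstein equations, $q\ge3$

**Theorem 3.5.** *For $q=3$, and for every $q>3$, there is a bounded, norm-to-weak\* continuous mapping $A:V\to V^*$ such that $A0=0$ and*
$$\langle x-y,Ax-Ay\rangle\ge\|x-y\|^q\qquad(x,y\in V).\tag{3.10}$$

*Proof.* **Step 1: We find a bounded mapping satisfying (3.10).** Let $\Omega\subset V$ be finite, and let $w$ be symmetric nonnegative weights on $\Omega\times\Omega$. For $s>0$, put
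$$d_x=\sum_yw_{xy}(x-y),\qquad m_x=\frac{\|d_x\|+s}{1+\|x\|},\qquad g_x=x+\frac{d_x}{m_x}.$$
Then $(Gg)_x=x$ and $\|g_x\|\le2(1+\|x\|)$. Apply (3.7) and let $s\to0$. With $M_x=2^{q-1}C_q(1+\|x\|)^{q-1}$, we obtain
$$\sum_{x,y}w_{xy}\|x-y\|^q\le2\sum_xM_x\|d_x\|=\max_{\|\xi_x\|\le M_x}\ \sum_{x,y}w_{xy}\langle x-y,\xi_x-\xi_y\rangle.\tag{3.11}$$

The symmetric arrays
$$\big(\langle x-y,\xi_x-\xi_y\rangle-\|x-y\|^q\big)_{x,y\in\Omega},\qquad\|\xi_x\|\le M_x,$$
form a compact convex set. If it missed the nonnegative orthant, separation would give weights violating (3.11). So the required inequalities can be satisfied on each finite set. By compactness of $\prod_{x\in V}M_xB_{V^*}$ in the product of the weak\* topologies, there is $A_0:V\to V^*$ satisfying (3.10), with $\|A_0x\|\le M_x$.

**Step 2: We regularize it.** Let $A_1$ be a maximal monotone extension of $A_0$. It is bounded, because $\langle h,\xi\rangle\le\langle h,A_0(x+h)\rangle$ for $\xi\in A_1x$ and $h\in V$. If $\xi\in A_1x$, $\eta\in A_1y$, $h=x-y$ and $0<t<1/2$, then
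$$\langle h,\xi-\eta\rangle\ge\langle h,A_0(x-th)-A_0(y+th)\rangle\ge(1-2t)^{q-1}\|h\|^q.$$
Thus $A_1$ also satisfies (3.10).

By boundedness and maximality, the function $s_h(x)=\max_{\xi\in A_1x}\langle h,\xi\rangle$ is upper semicontinuous for each $h$. On any line parallel to $e_n$, the multifunction $\langle e_n,A_1(\cdot)\rangle$ is monotone, and so it is single-valued outside a countable set.

Let $X=\sum2^{-n}X_ne_n$, where the $X_n$ are independent and uniform on $[0,1]$. Then $\|X\|\le1$. By Fubini's theorem, for each $x$ the set $A_1(x+X)$ is almost surely a singleton. Hence
$$\langle h,Ax\rangle=\mathbb E\,s_h(x+X)$$
defines a bounded mapping $A:V\to V^*$ which satisfies (3.10). By Fatou's lemma, $\langle h,Ax\rangle$ is upper semicontinuous in $x$. Replacing $h$ by $-h$ shows that it is continuous. Finally, subtract the constant $A0$. ∎

The kernel in the next theorem is a summation operator, related to the one used by Gossez [8]. The monotonicity of the running maximum, used in Step 2, is familiar from the theory of hysteresis [10].

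**Theorem 3.6.** *The formula*
$$(Kv)_n=\sum_{k\ge n}\langle e_k,v\rangle$$
*defines a bounded linear monotone operator $K:V^*\to V$. For every $q\ge3$ there is a bounded, norm-to-weak\* continuous, $q$-uniformly monotone mapping $F:V\to V^*$ such that neither $Fu=0$ nor $u+KFu=0$ has a solution in $V$.*

*Proof.* **Step 1: The kernel.** Let $v\in V^*$ and $y_n=\sum_{k<n}\langle e_k,v\rangle$. For nonoverlapping intervals $I_1,\dots,I_N$ and suitable signs,
$$\sum_l|\Delta_{I_l}y|=\langle h,v\rangle,\qquad\text{where }h_k=\int_k^{k+1}\sum_l\pm\mathbf 1_{I_l}.$$
Here $\|h\|_\infty\le1$ and $\operatorname{Var}h\le2N$, so $\|h\|\le N^{1/3}$. It follows that $N_\delta(y)\le(\|v\|/\delta)^{3/2}$. In particular, $y$ converges and $N_\delta(y)=0$ for $\delta>\|v\|$. Lemma 3.1(iii) gives $\|Kv\|\le C\|v\|$.

Put $\ell(v)=\sum_{k\ge1}\langle e_k,v\rangle$, so that $|\ell(v)|\le\|v\|$. With $x=Kv$, we have
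$$\langle Kv,v\rangle=\sum_nx_n(x_n-x_{n+1})\ge\tfrac12x_1^2=\tfrac12\ell(v)^2.\tag{3.12}$$

**Step 2: An auxiliary monotone mapping.** For $u\in V$, let $p_n=\max_{k\le n}(u_k-u_1)$ and $p_\infty=\lim p_n$. Then $-u_1\le p_\infty\le2\|u\|_\infty$. Define $B:V\to V^*$ by
$$\langle h,Bu\rangle=\sum_{n\ge2}(h_n-h_1)(p_n-p_{n-1}).$$
This mapping is bounded, $B0=0$ and $\ell(Bu)=0$. Testing against $h\in c_{00}$ shows that it is norm-to-weak\* continuous.

Let $\tilde u\in V$ have running maxima $\tilde p_n$, and put $d_n=p_n-\tilde p_n$. We have $u_n-u_1\le p_n$, with equality when $p_n>p_{n-1}$, and likewise for $\tilde u$. Therefore
$$\langle u-\tilde u,Bu-B\tilde u\rangle\ge\sum_{n\ge2}d_n(d_n-d_{n-1})\ge\tfrac12(p_\infty-\tilde p_\infty)^2.$$

**Step 3: Nonexistence.** Take $A$ from Theorem 3.5, and let $e_1^*$ be the first coordinate functional. Put
$$c=2+\sup_{\|u\|\le1}\|Au\|,\qquad Fu=Au+c^2Bu+c\,e_1^*.$$
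Then $F$ is bounded, norm-to-weak\* continuous and $q$-uniformly monotone. Moreover,
$$\langle u,Fu\rangle\ge\|u\|^q+\tfrac12c^2p_\infty^2-cp_\infty\ge\|u\|^q-\tfrac12.$$
Suppose that $v=Fu$ satisfies $v=0$ or $u+Kv=0$. In either case, (3.12) gives $\langle u,v\rangle+\frac12\ell(v)^2\le0$. Hence $\|u\|\le1$ and $|\ell(v)|\le1$. But then $\ell(v)=\ell(Au)+c\ge2$, a contradiction. ∎

### 3.3. Sharpness of the exponent and solvability for $2\le q<3$

Step 1 below is related to Ball's observation that $\ell_1$ fails linear Markov cotype $2$ [1]. Step 2 uses Ramsey's theorem in the manner of Brunel and Sucheston [5]. A related rigidity theorem, that nontrivial Markov type implies superreflexivity, is proved in [11].

**Theorem 3.7.** *Let $\gamma:(0,2]\to(0,\infty)$ be nondecreasing. Let $A:B_E\to E^*$ be bounded and satisfy*
$$\langle x-y,Ax-Ay\rangle\ge\gamma(\|x-y\|)\qquad(x\ne y).$$
*If $E$ is not superreflexive, then $\gamma(t)=O(t^3)$ as $t\to0$.*

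*Proof.* Let $\|Ax\|\le M$ on $B_E$, and write $D(x,y)=\langle x-y,Ax-Ay\rangle$.

**Step 1: Lemma 2.2 applies to $E$.** Suppose not. Fix $n$ and put $\kappa=2^{1-n}/(3n)$. Take an index set made of $2^{n-j}$ pairs of type $j$, for $j=1,\dots,n$. Let $s$ take the values $2^{j-1}\kappa$ and $2^j\kappa$ on each pair of type $j$, and let $s'$ be obtained by exchanging the values within every pair. Then $\sum s_l=1$ and $\sum|s_l-s'_l|=2/3$.

Choose $b_l\in B_E$ with $\|\sum t_lb_l\|\ge\frac12\sum|t_l|$ for all real $t_l$. For a uniformly random permutation $\pi$, put $x=\sum s_lb_{\pi(l)}$ and $y=\sum s'_lb_{\pi(l)}$. By symmetry, there are numbers $c_j\in[-M,M]$ such that $\mathbb E\langle b_{\pi(l)},Ax\rangle=c_j$ when $s_l=2^j\kappa$, and $\mathbb E\langle b_{\pi(l)},Ay\rangle=c_j$ when $s'_l=2^j\kappa$. Thus
$$\gamma(1/3)\le\mathbb E\,D(x,y)=2^n\kappa\sum_{j=1}^n(c_j-c_{j-1})\le\frac{4M}{3n},$$
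which is false for large $n$.

**Step 2: Reduction to a scalar function.** Fix $n$ and take the vectors of Lemma 2.1 with $N$ large. For a set $S$ of $n$ indices, put $x_S=\frac1n\sum_{i\in S}b_i$ and $S(i)=\#\{k\in S:k<i\}$. By the finite Ramsey theorem, we can retain $2n$ indices, renumbered $1,\dots,2n$, and find $c_*,c_0,\dots,c_n\in[-M,M]$ such that, for every $n$-element set $S$ of these indices,
$$|\langle x_S,Ax_S\rangle-c_*|\le\frac1n,\qquad|\langle b_i,Ax_S\rangle-c_{S(i)}|\le\frac1n\quad(i\notin S).$$
If $S'$ is the complement of $S$, then
$$\Big|D(x_S,x_{S'})-2c_*+\frac1n\sum_{i\in S'}c_{S(i)}+\frac1n\sum_{i\in S}c_{S'(i)}\Big|\le\frac4n.\tag{3.13}$$

Let $c$ be the piecewise affine function on $[0,1]$ with $c(i/n)=c_i$. By Lemma 2.2, we can choose $S$ with one element in each pair $\{2i-1,2i\}$ so that $\|x_S-x_{S'}\|\le2\varepsilon_n$. For this choice, the two normalized sums in (3.13) add up to $2\int_0^1c$. Hence
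$$2c_*\le2\int_0^1c+4M\varepsilon_n+\frac4n.\tag{3.14}$$

Let $\varphi$ be an increasing piecewise affine homeomorphism of $[0,1]$. Let $X,X'$ be independent and uniform on $(0,1)$. Order the $2n$ points $(i-X)/n$ and $\varphi((i-X')/n)$, $1\le i\le n$, and let $S$ and $S'$ be the sets of ranks of the two families. Testing against the $b_j^*$ gives
$$\|x_S-x_{S'}\|\ge\tfrac12\|\varphi-\mathrm{id}\|_\infty-\tfrac1n.$$
Since $\mathbb E\,c_{\lfloor nu+X\rfloor}=c(u)$, the two normalized sums in (3.13) have expectations $\int_0^1c\circ\varphi$ and $\int_0^1c\circ\varphi^{-1}$. By (3.13) and (3.14), when $n\|\varphi-\mathrm{id}\|_\infty\ge4$ we have
$$\gamma\big(\tfrac14\|\varphi-\mathrm{id}\|_\infty\big)\le\int_0^1c\,\big(2-\varphi'-(\varphi^{-1})'\big)+4M\varepsilon_n+\frac8n.\tag{3.15}$$

**Step 3: The cubic bound.** Fix one such homeomorphism $\varphi_0\ne\mathrm{id}$, and extend it by the identity to $\mathbb R$. The function $k=2-\varphi_0'-(\varphi_0^{-1})'$ is supported in $[0,1]$. It satisfies $\int k=0$ and
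$$\int uk(u)\,du=\int_0^1\varphi_0+\int_0^1\varphi_0^{-1}-1=0.$$
For $0<s,t<1/2$, apply (3.15) to $\varphi(u)=s+t\varphi_0((u-s)/t)$. Average over $s$ with a fixed smooth probability density $\chi$ compactly supported in $(0,1/2)$. By Taylor's formula,
$$\Big|\int k\Big(\frac{u-s}t\Big)\chi(s)\,ds\Big|=t\Big|\int k(v)\chi(u-tv)\,dv\Big|\le Ct^3.$$
Since $|c|\le M$, letting $n\to\infty$ gives $\gamma(\frac t4\|\varphi_0-\mathrm{id}\|_\infty)\le CMt^3$. ∎

**Corollary 3.8.** *For $q\ge2$, the following assertions are equivalent.*

*(i) $q<3$.*

*(ii) Every real Banach space which carries a bounded, everywhere defined, $q$-uniformly monotone mapping is reflexive.*

*(iii) For every real Banach space $E$, each bounded, hemicontinuous, $q$-uniformly monotone mapping $E\to E^*$ is surjective.*

*(iv) For every real Banach space $E$, the inclusion $0\in u+KFu$ has a solution whenever $F:E\to2^{E^*}$ and $K:E^*\to E$ are bounded, everywhere defined and maximal monotone, and $F$ is $q$-uniformly monotone.*

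*When they hold, the spaces in (ii) are superreflexive and the solution in (iv) is unique.*

*Proof.* If $q\ge3$, then (ii), (iii) and (iv) fail in $V$, by Lemma 3.1 and Theorem 3.6.

Let $q<3$. Theorem 3.7, applied to a selection of the mapping, gives superreflexivity. This proves (ii), and (iii) follows from Theorem 1.1.

For (iv), the mapping $\widetilde Ku=\{-v:Kv=-u\}$ is maximal monotone. By Lemma 2.3, so is $F+\widetilde K$. This sum is $q$-uniformly monotone, so its inverse is bounded and single-valued. By Lemma 2.3 again, it has exactly one zero. Its zeros are the solutions of (1.1). ∎

**Remark 3.9.** A superreflexive space has an equivalent norm which is both uniformly convex and uniformly smooth [12], and renorming changes only the constant in (1.2). So, for a bounded, everywhere defined, $q$-uniformly monotone $F$ with $q<3$, the assumption on the space made in [7] costs no generality. At $q=3$ it is a real restriction, and without it there may be no solution to approximate. Theorem 3.6 does not conflict with convergence theorems such as those stated in [16], which assume that a solution exists.
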